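\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Zw}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bl}{\overline{\ell}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Generalization Bounds via Martingale Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{LN22} bound the expected generalization error of a learning algorithm using two quantities: an arbitrary strongly convex measure of the dependence between input and output, and the second moment of a dual norm of the loss. We find the best possible replacement for this second moment. It is the least cost of a martingale that reproduces the centered training loss in conditional expectation. On finite spaces the resulting bound is attained for every norm, loss, data distribution and sample size. The new constant never exceeds the old one, can be smaller by an arbitrarily large factor, and under a separability condition converges to a function of the covariance of the loss. For the total variation norm, we show that a subgaussian bound like that of \citet{XR17} holds for every strongly convex dependence measure. The second moment of the dual norm then enters only through a lower-order logarithmic term, which we prove to be necessary.
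\end{abstract}

\section{Introduction}
A learning algorithm receives a sample $S=(Z_1,\dots,Z_n)$ of independent points with law $\mu$ on $\Zw$ and returns a possibly random hypothesis $W\in\Ww$. We write $Q_s$ for the law of $W$ on input $s$, and $P_W$ for its marginal law. For a loss $\ell:\Ww\times\Zw\to\R$, let $\bl(w,z)=\ell(w,z)-\E\ell(w,Z)$ with $Z\sim\mu$. The \emph{generalization error} is
\[
 \gen(W,S)=\frac1n\sum_{i=1}^n\bl(W,Z_i).
\]
When each $\ell(w,Z)$ is $\sigma$-subgaussian, the results of \citet{RZ16} and \citet{XR17} bound its expectation by $\sqrt{2\sigma^2I(W;S)/n}$. \citet[Theorem~1]{LN22} replaced the mutual information by $H=\E h(Q_S)$, where $h$ is any nonnegative function that vanishes at $P_W$ and is $\alpha$-strongly convex with respect to a norm $\norm\cdot$. They proved that
\begin{equation}\label{eq:LN}
 |\E\,\gen(W,S)|\le\sqrt{\frac{4H\,\E\norm{\bl(\cdot,Z)}_*^2}{\alpha n}}.
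\end{equation}
For the total variation norm, the last factor is essentially $\E\sup_w\bl(w,Z)^2$. Each data point is charged for the hypothesis that is worst for it, so the bound is large even if every single hypothesis has a tiny variance. Lugosi and Neu point out that, for this reason, their bound and the subgaussian one are incomparable.

In this paper we keep the assumption on $h$ and determine what it really requires of the loss. We define a quantity $\En_n\le\E\norm{\bl(\cdot,Z)}_*^2$, which depends on neither $h$ nor the algorithm, and show that
\[
 |\E\,\gen(W,S)|\le\sqrt{\frac{2H\En_n}{\alpha n}}.
\]
On finite spaces, no smaller constant is valid for any choice of norm, loss, distribution and $n$. Most of our work goes into explicit estimates, which include the following.
\begin{itemize}
\item For every norm, $\En_n$ is controlled by the empirical covariance of the loss, and its limit depends only on the population covariance (under a separability condition).
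\item For the total variation and $p$-norms, the average over the data can be moved inside the dual norm. Thus $\E\sup_w\bl(w,Z)^2$ is replaced by a constant times the expected largest empirical variance of a hypothesis.
\item For total variation, we characterize the tail conditions on individual hypotheses that suffice for a bound valid for all $h$. Subgaussian tails narrowly fail.
\item For total variation, $\sigma$-subgaussian losses and $\E\sup_w\bl(w,Z)^2\le B^2$, every strongly convex $h$ satisfies
\[
 \E|\gen(W,S)|\le C\sigma\sqrt{\frac{1+H/\alpha}{n}\Bigl(1+\frac{\log(2+B/\sigma)}{n}\Bigr)},
\]
and this is optimal up to the universal constant $C$. In comparison, \eqref{eq:LN} is linear in $B$.
\end{itemize}

The closest later result is the online-to-PAC conversion of \citet{LN23}, which builds on an argument of \citet{KST08}. It gives high-probability versions of \eqref{eq:LN}, and in expectation it yields the factor $2$ in place of $4$. We claim no novelty for that factor. For general $h$, its complexity term is still a sum of squared dual norms, one for each data point. Better dependence on the loss is known for particular measures. Examples are the bounds of \citet{SZ20} for conditional mutual information and the $f$-divergence bounds of \citet{MGY22} and \citet{WM24}. These use explicit variational formulas for the divergence, which a general strongly convex function does not have.

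Our method is to reveal the sample in an order suited to the loss, rather than one point at a time. Strong convexity limits the quadratic variation of the conditional law of $W$ along \emph{any} filtration. This fact goes back to \citet{Pis75} for norms, and \citet{Ney12} uses it for the entropy. Our proof of optimality adapts Pisier's extremal construction, known in learning theory through \citet{SST11} and \citet{FRS18}. Related dualities between martingales and convex or smooth functions appear in \citet{Gen13}, \citet{Cio20} and \citet{BB24}. The variance bounds borrow the Gaussian sign argument behind the little Grothendieck theorem \citep[see][]{Pis12}. The tail bounds reveal the data by repeatedly halving a list of candidates, a device that \citet{Ney12} credits to B.~Weiss.

\section{Preliminaries}
Data, hypotheses and auxiliary random elements take values in standard Borel spaces, and conditional expectations are taken under regular conditional laws. Suprema and norms that appear under expectations are assumed measurable. A \emph{random function} is a jointly measurable family $(X(w))_{w\in\Ww}$ with $\E\sup_wX(w)^2<\infty$. Identities between random functions must hold almost surely for all $w$ at once. Unless stated otherwise, $\bl(\cdot,Z)$ is a random function in this sense.

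We write $\ip\nu f=\int f\,d\nu$. Given a norm $\norm\cdot$ on finite signed measures, possibly taking the value $\infty$, let
\[
 \norm f_*=\sup\{\ip\nu f:\nu(\Ww)=0,\ \norm\nu\le1\}.
\]
This seminorm vanishes on constants. For $\norm\nu_{\rm TV}=\sup_{\norm f_\infty\le1}\ip\nu f$ it equals half the oscillation of $f$, and so is at most $\norm f_\infty$.

The function $h$ maps distributions on $\Ww$ to $[0,\infty]$. We take it to be closed and convex, meaning that it is a supremum of maps $Q\mapsto\ip Qf$ with $f$ bounded and measurable. It therefore satisfies Jensen's inequality. It is \emph{$\alpha$-strongly convex} if, on its domain and for $\lambda\in[0,1]$,
\begin{equation}\label{eq:sc}
 h(\lambda Q+(1-\lambda)Q')\le\lambda h(Q)+(1-\lambda)h(Q')-\frac\alpha2\lambda(1-\lambda)\norm{Q-Q'}^2.
\end{equation}
The subgradient definition of \citet{LN22} implies this one. We assume $H=\E h(Q_S)<\infty$ and abbreviate
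\[
 J=2H/\alpha.
\]
Our upper bounds do not need the normalization $h(P_W)=0$, while all our lower bounds satisfy it.

By a \emph{martingale} we mean a finite sum $M=D_1+\dots+D_m$ of random functions adapted to a filtration $\F_0\subseteq\dots\subseteq\F_m$, with $\E[D_k\mid\F_{k-1}]=0$. Its \emph{cost} is $\sum_k\E\norm{D_k}_*^2$. Let $X$ be a centered random function determined by a random element $T$. An \emph{embedding} of $X$ is a martingale $M$, defined on any probability space carrying a copy of $T$, such that
\[
 \E[M\mid T]=X.
\]
The \emph{energy} $\En(X)$ is the infimum of the costs of all embeddings.

\begin{lemma}\label{lem:calc}
The energy has the following properties.
\begin{enumerate}
\item[(i)] $\En(X)\le\E\norm X_*^2$.
\item[(ii)] $\sqrt{\En}$ is a seminorm.
\item[(iii)] $\En(\E[X\mid T'])\le\En(X)$ for any $T'$ jointly distributed with $T$. In particular, $\En(X)$ does not depend on the choice of $T$.
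\item[(iv)] If $X_i$ is determined by $T_i$ and the $T_i$ are independent, then $\En(\sum_iX_i)\le\sum_i\En(X_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), reveal $T$ in one step. For (ii), homogeneity is clear. Take embeddings of $X$ and $X'$ with costs $c$ and $c'$, and toss a coin of bias $\lambda$ at time zero. According to the outcome, run the first embedding multiplied by $1/\lambda$ or the second multiplied by $1/(1-\lambda)$. This embeds $X+X'$ at cost $c/\lambda+c'/(1-\lambda)$, whose infimum over $\lambda$ is $(\sqrt c+\sqrt{c'})^2$. For (iii), extend an embedding by drawing $T'$ from its conditional law given $T$, independently of everything else. For (iv), run independent embeddings one after another.
\end{proof}

We will also use a ghost sample $Z_1',\dots,Z_n'$. It is convenient to draw $2n$ independent points $\tilde Z=(Z_i^+,Z_i^-)_{i\le n}$ and independent uniform signs $\varepsilon_i$, and to set $(Z_i,Z_i')=(Z_i^{\varepsilon_i},Z_i^{-\varepsilon_i})$. With $y_i=\ell(\cdot,Z_i)-\ell(\cdot,Z_i')$ and $\tilde y_i=\ell(\cdot,Z_i^+)-\ell(\cdot,Z_i^-)$, we have
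\begin{equation}\label{eq:sym}
 y_i=\varepsilon_i\tilde y_i,\qquad \E\Bigl[\sum_iy_i\Bigm|S\Bigr]=\sum_i\bl(\cdot,Z_i).
\end{equation}

Finally, let $K_Y(w,w')=\E[Y(w)Y(w')]$. For a positive semidefinite kernel $K$, define
\[
 \V(K)=\inf\{\E\norm Y_*^2:\ Y\text{ is a random function with }K_Y\succeq K\}.
\]
The covariance of the loss is $\Sigma=K_{\bl(\cdot,Z)}$, and $\widehat\Sigma_n=\frac1{2n}\sum_iy_i\otimes y_i$ is an unbiased estimate of it.

\section{Main result and proof}
The constant in our bound is the energy of the centered training loss per data point:
\[
 \En_n=\frac1n\,\En\Bigl(\sum_{i=1}^n\bl(\cdot,Z_i)\Bigr).
\]
Call the loss \emph{approximable} if $\E\norm{\bl(\cdot,Z)}_*^2<\infty$ and $\bl(\cdot,Z)$ is a limit, in the seminorm $(\E\norm\cdot_*^2)^{1/2}$, of random functions of $Z$ with finitely many values. Given the moment condition, this holds when $\{\bl(\cdot,z):z\in\Zw\}$ is separable for $\norm\cdot_*$.

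\begin{theorem}\label{thm:main}
Fix a norm, a loss, a distribution $\mu$, a sample size $n$ and $\alpha>0$.
\begin{enumerate}
\item[(a)] We have $\En_n\le\E\norm{\bl(\cdot,Z)}_*^2$, and every algorithm and every $\alpha$-strongly convex $h$ satisfy
\begin{equation}\label{eq:main}
 |\E\,\gen(W,S)|\le\sqrt{\frac{2H\En_n}{\alpha n}}.
\end{equation}
\item[(b)] If $\Ww$ and $\Zw$ are finite and $\En_n>0$, then \eqref{eq:main} is an equality for some algorithm and some $\alpha$-strongly convex $h$ with $h(P_W)=0$ and $0<H<\infty$.
\item[(c)] If the loss is approximable, then
\[
 \V(\Sigma)\le\En_n\le\pi\,\E\V(\widehat\Sigma_n)\qquad\text{and}\qquad\lim_{n\to\infty}\En_n=\V(\Sigma).
\]
\end{enumerate}
\end{theorem}

Part (c) says that, asymptotically, one may evaluate the constant in \eqref{eq:LN} at any other loss whose covariance is at least as large. For finite $\Ww$, Pietsch's domination theorem identifies $\V(\Sigma)$ with the squared $2$-summing norm of the map $\nu\mapsto\ip\nu{\bl(\cdot,Z)}$ from measures of mass zero to $L_2(\mu)$. When $h$ is a squared norm, the appearance of this quantity is familiar from the theory of type~$2$ spaces \citep{TJ89}.

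The upper bound follows from a single inequality, which holds for all filtrations at once.

\begin{lemma}\label{lem:key}
Let $h$ be $\alpha$-strongly convex. Let $M=\sum_kD_k$ be a martingale on a space carrying $S$, and draw $W$ from $Q_S$ independently of everything else. Then
\[
 |\E M(W)|\le\Bigl(J\sum_k\E\norm{D_k}_*^2\Bigr)^{1/2}.
\]
Consequently, if $T$ determines both $S$ and a centered random function $X$, then $|\E X(W)|\le\sqrt{J\En(X)}$.
\end{lemma}
\begin{proof}
Let $P_k=\E[Q_S\mid\F_k]$ be the conditional law of $W$ given $\F_k$. By Jensen's inequality, $\E h(P_k)\le H$. For $\lambda\in(0,1)$, the distribution $\lambda P_k+(1-\lambda)P_{k-1}$ has conditional mean $P_{k-1}$ given $\F_{k-1}$. Jensen's inequality and \eqref{eq:sc} therefore give
\[
 \E h(P_{k-1})\le\lambda\E h(P_k)+(1-\lambda)\E h(P_{k-1})-\frac\alpha2\lambda(1-\lambda)\E\norm{P_k-P_{k-1}}^2.
\]
Rearrange, divide by $\lambda$, let $\lambda\to0$ and sum over $k$. Since $h\ge0$, this yields $\sum_k\E\norm{P_k-P_{k-1}}^2\le J$.

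As $D_k$ is $\F_k$-measurable, $\E D_k(W)=\E\ip{P_k}{D_k}$. As it is conditionally centered, $\E\ip{P_{k-1}}{D_k}=0$. Hence $\E M(W)=\sum_k\E\ip{P_k-P_{k-1}}{D_k}$, and the first claim follows from the Cauchy--Schwarz inequality. If $M$ embeds $X$, then $\E X(W)=\E M(W)$, because $W$ and $M$ are conditionally independent given $T$. This proves the second claim.
\end{proof}

Taking $X=\sum_i\bl(\cdot,Z_i)$ proves \eqref{eq:main}. The bound $\En_n\le\E\norm{\bl(\cdot,Z)}_*^2$ follows from Lemma~\ref{lem:calc}(i) and (iv), so part (a) is proved. The integrability of $\sup_w|D_k(w)|$ served only to exchange integrals. For the embedding $D_k=\bl(\cdot,Z_k)$, which gives back \eqref{eq:LN}, it is enough that the training and test losses be integrable.

For lower bounds we construct $h$ from a function of the belief about the sample. For a distribution $p$ on a finite sample space $\Zw^n$, write $Q_p=\sum_sp(s)Q_s$.

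\begin{lemma}\label{lem:lift}
Let $\Ww$ and $\Zw$ be finite. Let $\Theta\ge0$ be a function of $p$ that vanishes at $\mu^n$ and is $\alpha$-strongly convex with respect to the seminorm $\norm{Q_p-Q_{p'}}$. Then there is an $\alpha$-strongly convex $h$ with $h(P_W)=0$ and $H\le\E\Theta(\delta_S)$.
\end{lemma}
\begin{proof}
The function $Q\mapsto\inf\{\Theta(p):Q_p=Q\}$ is nonnegative, satisfies \eqref{eq:sc}, vanishes at $P_W$ and is at most $\Theta(\delta_s)$ at $Q_s$. Its lower semicontinuous hull retains these properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume that $\mu$ has full support. Let $X_0=\sum_i\bl(\cdot,Z_i)$. Apply the Hahn--Banach theorem to the seminorm $\sqrt\En$ on the finite-dimensional space of centered random functions of $S$. It gives signed measures $(\nu_s)$ with $\E\nu_S=0$ such that
\begin{equation}\label{eq:HB}
 \E\ip{\nu_S}{X_0}=\sqrt{\En(X_0)},\qquad \E\ip{\nu_S}{X}\le\sqrt{\En(X)}\quad\text{for all centered }X.
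\end{equation}
Random functions that are constant in $w$ have energy zero. Taking $X\equiv\nu_S(\Ww)$ thus shows that every $\nu_s$ has mass zero. For a vector $u$ indexed by samples, put $\nu_u=\sum_su(s)\nu_s$.

For a distribution $p$ on $\Zw^n$, define
\[
 \Psi(p)=\sup\sum_k\E\norm{\nu_{u_k}}^2.
\]
The supremum runs over finite sequences of distributions $p_0=p$, $p_k=p_{k-1}+\varepsilon_ku_k$, where the $\varepsilon_k$ are independent uniform signs and $u_k$ is a function of the earlier signs. By orthogonality $\sum_k\E\norm{u_k}_2^2\le1$, so $\Psi$ is bounded. It vanishes at point masses.

We claim that $\Psi(\mu^n)\le1$. Take a sequence $p_0=\mu^n,\dots,p_m$ with value $R=\sum_k\E\norm{\nu_{u_k}}^2$, and draw $S$ from $p_m$. Then $S\sim\mu^n$, and the conditional mean of $\nu_S$ given the first $k$ signs is $\nu_{p_k}$. Choose predictable functions $f_k$ with $\norm{f_k}_*=\norm{\nu_{u_k}}$ and $\ip{\nu_{u_k}}{f_k}=\norm{\nu_{u_k}}^2$. The martingale $M=\sum_k\varepsilon_kf_k$ has cost $R$ and embeds $X=\E[M\mid S]$. Thus \eqref{eq:HB} gives $R=\E\ip{\nu_S}{X}\le\sqrt R$, as claimed.

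Using the first sign to choose between $p$ and $p'$ shows that
\[
 \Psi\Bigl(\frac{p+p'}2\Bigr)\ge\frac{\Psi(p)+\Psi(p')}2+\frac14\norm{\nu_{p-p'}}^2.
\]
Hence $\lambda\mapsto\Psi(\lambda p+(1-\lambda)p')+\lambda^2\norm{\nu_{p-p'}}^2$ is midpoint concave on $[0,1]$. Being bounded, it is concave. In other words, $-\Psi/2$ is $1$-strongly convex with respect to $\norm{\nu_{p-p'}}$. Since $\mu^n$ is in the relative interior of the simplex, there is an affine function $a\ge\Psi$ with $a(\mu^n)=\Psi(\mu^n)$.

Let $U$ be uniform on $\Ww$, and take $t>0$ so small that every $Q_s=U+t\nu_s$ is a probability distribution. This is our algorithm. Lemma~\ref{lem:lift} applies to $\Theta=\alpha t^2(a-\Psi)/2$ and gives an $h$ with $H\le\alpha t^2a(\mu^n)/2\le\alpha t^2/2$. Finally,
\[
 \E\,\gen(W,S)=\frac tn\sqrt{\En(X_0)}\ge\sqrt{\frac{2H\En_n}{\alpha n}}.
\]
By part (a), equality holds and $H>0$.
\end{proof}

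Part (c) is proved in Appendix~\ref{app:cov}. Its main step is to show that the energy of a Gaussian random function is at most the value of $\V$ at its covariance.

\section{Applications}
We now construct embeddings that lead to explicit bounds. Each upper bound holds for every $h$ that is $\alpha$-strongly convex with respect to the norm in question, and none of the finite-sample bounds requires approximability.

\subsection{Variance bounds}
A seminorm $N$ on bounded functions is \emph{monotone} if $|f|\le|f'|$ implies $N(f)\le N(f')$. Suppose that $\norm\cdot_*\le N$ for such an $N$. One can take the supremum norm for total variation, and the $L_q$ norm for the $p$-norm distances of \citet{LN22}. Let
\[
 v(w)=\Var\ell(w,Z),\qquad \widehat v(w)=\frac1{2n}\sum_{i=1}^n\bigl(\ell(w,Z_i)-\ell(w,Z_i')\bigr)^2.
\]

\begin{corollary}\label{cor:var}
We have $\En_n\le\frac{\pi^2}2\E N(\sqrt{\widehat v})^2$ and $\V(\Sigma)\le\frac\pi2N(\sqrt v)^2$. In particular,
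\[
 |\E\,\gen(W,S)|\le\pi\sqrt{\frac{H\,\E N(\sqrt{\widehat v})^2}{\alpha n}}.
\]
\end{corollary}

As an illustration, take total variation, $|\Ww|=d$ and $|\bl|\le B$. Then $n\widehat v(w)$ is a sum of independent variables in $[0,2B^2]$, and the usual exponential moment bound gives $\E\max_w\widehat v(w)\le2\max_wv(w)+2B^2(\log d)/n$. Now let $\mu$ be uniform on $\Ww=\Zw=\{1,\dots,n\}$, with $n\ge2$, and let $\ell(w,z)=\one\{w=z\}$. Here $\E\norm{\bl(\cdot,Z)}_*^2=1/4$, so \eqref{eq:LN} is of order $\sqrt{H/(\alpha n)}$. Corollary~\ref{cor:var} gives the order $\sqrt{(H/\alpha)\log n}\,/\,n$.

The proof reveals all the signs $\varepsilon_i$ together, a little at a time.

\begin{lemma}\label{lem:sign}
Let $f_1,\dots,f_n$ be random functions determined by $\tilde Z$, let $s=(\sum_if_i^2)^{1/2}$, and let $\delta>0$. There is a martingale $M=D_1+\dots+D_m$ such that, pointwise on $\Ww$,
\[
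 |D_k|\le\frac{\pi s}{2\sqrt m},\qquad\Bigl|\E[M\mid\tilde Z,\varepsilon]-\sum_i\varepsilon_if_i\Bigr|\le\delta s.
\]
\end{lemma}
\begin{proof}
Reveal $\tilde Z$ at time zero, and then independent standard Gaussian vectors $g^1,\dots,g^m\in\R^n$, where $m\ge2$. Put $g=m^{-1/2}\sum_kg^k$ and $\varepsilon_i=\sign g_i$. Let $u(w)=(f_i(w)/s(w))_{i\le n}$, with a fixed unit vector in its place if $s(w)=0$. Define
\[
 D_k(w)=\frac{\pi s(w)}{2\sqrt m}\sign\ip{u(w)}{g^k}.
\]
Given $\tilde Z$ and $g$, the variable $\ip u{g^k}$ is Gaussian with mean $\ip ug/\sqrt m$ and variance $1-1/m$. With $F$ the standard normal distribution function, it follows that
\[
 \E[M\mid\tilde Z,g]=\frac\pi2s\,\psi_m(\ip ug),\qquad\psi_m(x)=\sqrt m\bigl(2F(x/\sqrt{m-1})-1\bigr).
\]
We have $\E[g\mid\varepsilon]=\sqrt{2/\pi}\,\varepsilon$, and $\norm g_2$ is independent of $\varepsilon$. The error in the statement is therefore at most
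\[
 \frac\pi2s\;\E\sup_{|x|\le\norm g_2}\bigl|\psi_m(x)-\sqrt{2/\pi}\,x\bigr|.
\]
This expectation tends to zero, because $\psi_m(x)\to\sqrt{2/\pi}\,x$ locally uniformly and $|\psi_m(x)|\le2|x|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:var}]
Take $f_i=\tilde y_i$, so that $s^2=2n\widehat v$. Lemmas~\ref{lem:calc} and~\ref{lem:sign} and \eqref{eq:sym} give $n\En_n\le(\pi/2+\delta)^2\E N(s)^2$. Let $\delta\to0$.

For the bound on $\V(\Sigma)$, expand $\bl(w,\cdot)$ in an orthonormal basis of $L_2(\mu)$ and replace the basis by independent standard Gaussians $g_j$. This gives a jointly measurable Gaussian process $G$ with covariance $\Sigma$. Let $Y=\sqrt{\pi v/2}\,\sign G$. The orthogonal projection of $Y(w)$ onto the closed span of the $g_j$ is $G(w)$. Hence $K_Y\succeq\Sigma$, while $\norm Y_*^2\le\frac\pi2N(\sqrt v)^2$.
\end{proof}

\subsection{Tail conditions on individual hypotheses}
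For the rest of this section the norm is total variation. We first ask when the supremum over $w$ can be taken outside the expectation entirely, with no assumption on $\sup_w|\bl(w,Z)|$. Let $c_1\ge c_2\ge\dots\ge0$ with $c_1>0$, and put $x_r=c_1+\dots+c_r$ and $x_0=0$. Consider the condition
\begin{equation}\label{eq:tail}
 \Prob\bigl(|\bl(w,Z)|>x_r\bigr)\le2^{-r}\qquad\text{for all }w\in\Ww,\ r\ge1.
\end{equation}

\begin{theorem}\label{thm:tail}
\begin{enumerate}
\item[(a)] If \eqref{eq:tail} holds and each $\bl(W,Z_i)$ is integrable, then
\[
 |\E\,\gen(W,S)|\le2e\sqrt{\frac{2H}{\alpha n}\sum_{r\ge1}c_r^2}.
\]
\item[(b)] Let $n,R\ge1$ and $\kappa=\sum_{r\le R}c_r^2/c_1^2$. There are a finite problem satisfying \eqref{eq:tail} and $|\bl|\le x_R$, an algorithm, and a $1$-strongly convex $h$ such that
\[
 H\le17\kappa\qquad\text{and}\qquad\E\,\gen(W,S)\ge\frac{c_1\kappa}n\ge\frac1n\sqrt{\frac H{17}\sum_{r\le R}c_r^2}.
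\]
\end{enumerate}
\end{theorem}

For any fixed $n$, condition \eqref{eq:tail} thus implies a bound proportional to $\sqrt{H/\alpha}$ for all strongly convex $h$ if and only if $\sum_rc_r^2<\infty$. Tails of order $\exp(-t^\beta)$ suffice for every $\beta>2$. Subgaussian tails correspond to $c_r\asymp r^{-1/2}$, for which the series diverges. So the bound of \citet{XR17}, as stated, is false for general strongly convex dependence measures.

Part (b) is proved in Appendix~\ref{app:lower}. Part (a) rests on the next lemma, which lets each layer of the loss use its own round of a knockout tournament.

\begin{lemma}\label{lem:tour}
Let $f_1,\dots,f_R$ be functions of $(w,T)$ such that $|f_r|\le b_r$ and $\Prob(f_r(w,T)\ne0)\le2^{1-r}$ for all $w$. Then
\[
 \En\Bigl(\sum_r\bigl(f_r(\cdot,T)-\E f_r(\cdot,T)\bigr)\Bigr)\le4e^2\sum_rb_r^2.
\]
\end{lemma}
\begin{proof}
Fix $w$ and $r$, and let $m=2^{r-1}$. We construct a symmetric function $U_r$ of $m$ arguments with $|U_r|\le eb_r$ and
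\begin{equation}\label{eq:U}
 \E\,U_r(t,T_2,\dots,T_m)=f_r(w,t)\qquad\text{for all }t,
\end{equation}
where the $T_j$ are independent copies of $T$. For $r=1$ take $U_1=f_1(w,\cdot)$. Otherwise call $t$ \emph{active} if $f_r(w,t)\ne0$, let $\rho\le1/m$ be the probability that $T$ is active, and put $a=(1-\rho)^{1-m}\le e$. Set
\[
 U_r(t_1,\dots,t_m)=\begin{cases}
 a f_r(w,t_j)&\text{if $t_j$ is the only active argument},\\
 -a(m-1)\,\E f_r(w,T)/(1-\rho)&\text{if no argument is active},\\
 0&\text{otherwise}.\end{cases}
\]
The bound on $U_r$ follows from $|\E f_r(w,T)|\le\rho b_r$ and $(m-1)\rho\le1-\rho$. For active $t$, the left side of \eqref{eq:U} is $a(1-\rho)^{m-1}f_r(w,t)=f_r(w,t)$. For inactive $t$, the first two cases contribute $\pm a(m-1)(1-\rho)^{m-2}\E f_r(w,T)$ and cancel.

Now reveal $2^R$ independent copies of $T$ at time zero. For $r=R,\dots,1$, split the $2^r$ remaining copies by index into two halves, and keep one half according to a fair coin. Let the increment in this round be $U_r(\text{kept half})-U_r(\text{discarded half})$. It is conditionally centered and bounded by $2eb_r$ for all $w$. Declare the last remaining copy to be $T$. Given $T$ and the coins, the other copies are independent with their original law. By \eqref{eq:U}, the increment has conditional mean $f_r(w,T)-\E f_r(w,T)$ given $T$.
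\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(a)]
Assume $\sum_rc_r^2<\infty$. By adding $\delta/r$ to $c_r$ and later letting $\delta\to0$, we may assume that $x_r\to\infty$. The layers $f_r=\sign(\bl)\min\{c_r,(|\bl|-x_{r-1})_+\}$ satisfy the hypothesis of Lemma~\ref{lem:tour} with $b_r=c_r$, and $f_1+\dots+f_R$ is $\bl$ clipped to $[-x_R,x_R]$. Lemma~\ref{lem:calc}(iv) and \eqref{eq:main} give the claim for this clipped loss. Both $\bl(W,Z_i)$ and $\bl(W,Z_i')$ are integrable, the latter by \eqref{eq:tail}. Dominated convergence lets us send $R\to\infty$.
\end{proof}

\subsection{Subgaussian losses}
For a $\sigma$-subgaussian loss bounded by $B$, Theorem~\ref{thm:tail} gives a constant of order $\sigma^2\log(2+B/\sigma)$. The logarithm is unavoidable when $n=1$. The next result shows that it has to be paid only once for the whole sample.

\begin{theorem}\label{thm:sg}
There are universal constants $C,c>0$ with the following property. Suppose that $\E e^{\lambda\bl(w,Z)}\le e^{\lambda^2\sigma^2/2}$ for all $w$ and $\lambda$, and that $\E\sup_w\bl(w,Z)^2\le B^2$. Then, for every algorithm and every $h$ that is $\alpha$-strongly convex in total variation,
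\[
 \E|\gen(W,S)|\le C\sigma\sqrt{\frac{1+H/\alpha}{n}\Bigl(1+\frac{\log(2+B/\sigma)}{n}\Bigr)}.
\]
Conversely, for all $n\ge1$ and $B\ge\sigma>0$, there are a finite problem satisfying these assumptions, an algorithm and a $1$-strongly convex $h$ for which the reverse inequality holds with $c$ in place of $C$.
\end{theorem}

Thus the quantity $B$, which multiplies the bound \eqref{eq:LN}, affects only the constant factor until $B/\sigma$ is exponentially large in $n$. Note also that the absolute value is now inside the expectation, which is why $1$ has to be added to $H/\alpha$.

Say that a martingale has \emph{size} at most $\tau$ if $\sup_w|D_k(w)|\le b_k$ for constants $b_k$ with $\sum_kb_k^2\le\tau$. In the setting of Lemma~\ref{lem:key}, such a martingale satisfies
\begin{equation}\label{eq:abs}
 \E|M(W)|\le\sqrt\tau\,\bigl(\sqrt J+3/2\bigr).
\end{equation}
To see this, let $\phi(x)=\sqrt{x^2+\tau}$, so that $|\phi'|\le1$ and $\phi''\le\tau^{-1/2}$. Taylor's theorem gives
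\[
 |M|\le\phi(M)\le\frac32\sqrt\tau+\sum_k\phi'(D_1+\dots+D_{k-1})D_k,
\]
and Lemma~\ref{lem:key} applies to the last sum.

The main step is to run the tournaments for different data points concurrently, with staggered starts. Then $L$ scales of loss values cost $n+L$ instead of $nL$. The construction is in Appendix~\ref{app:pipe}.

\begin{lemma}\label{lem:pipe}
Let $T=(T_1,\dots,T_n)$ have i.i.d.\ entries, and suppose that $\E\exp(y(w,T_1)^2)\le2$ for all $w$. For every integer $L\ge1$ there is a martingale $M$ of size at most $n+L$ such that, for all $w$,
\[
 \sum_{i=1}^n\min\{|y(w,T_i)|,2^{L+2}\}\le C_1n+C_1\E[M(w)\mid T],
\]
where $C_1$ is a universal constant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sg}]
Rescale the loss so that $\sigma^2=1/8$, and let $T_i=(Z_i,Z_i')$. Each $y_i(w)$ is subgaussian with variance proxy $1/4$, so $\E e^{y_i(w)^2}\le\sqrt2$. Let $L=\lceil\log_2(2+nB^2)\rceil$, take $M$ from Lemma~\ref{lem:pipe}, and put $\chi(w)=\one\{\sum_iy_i(w)^2>2n\}$. Pointwise on $\Ww$,
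\[
 \Bigl|\sum_iy_i\Bigr|\le(1-\chi)\Bigl|\sum_iy_i\Bigr|+C_1n\chi+C_1\E\bigl[\,|M|\bigm|T\bigr]+\sum_i\bigl(|y_i|-2^{L+2}\bigr)_+.
\]
We evaluate this at $W$ and take expectations. By \eqref{eq:sym} and Jensen's inequality, the left side is then at least $n\E|\gen(W,S)|$. We bound the four terms on the right in turn.

The function $\chi$ is determined by $\tilde Z$. Lemma~\ref{lem:sign} thus applies to $f_i=(1-\chi)\tilde y_i$, for which $s\le\sqrt{2n}$. Using \eqref{eq:abs} and letting $\delta\to0$, the first term is at most $\frac\pi2\sqrt{2n}(\sqrt J+3/2)$.

For fixed $w$, Markov's inequality gives $\E\chi(w)\le2^ne^{-2n}\le2^{-n}$. Lemma~\ref{lem:tour}, with $R=n$ and every $f_r$ equal to $\chi/n$, shows that $\En(\chi-\E\chi)\le4e^2/n$. By Lemma~\ref{lem:key}, $\E\chi(W)\le2^{-n}+2e\sqrt{J/n}$. The second term is therefore at most $C_1(1+2e\sqrt{nJ})$.

By \eqref{eq:abs}, the third term is at most $C_1\sqrt{n+L}(\sqrt J+3/2)$. The fourth is at most $n2^{-L-2}\E\sup_wy_1(w)^2\le nB^22^{-L}\le1$. Since $n+L$ is at most a constant times $n+\log(2+B)$, the upper bound follows.

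For the converse it suffices to match each of the two summands in the last factor. A single hypothesis whose loss is uniform on $\{-\sigma,\sigma\}$ has $H=0$ and $\E|\gen(W,S)|\ge\sigma/\sqrt{3n}$, by Khintchine's inequality. For the other summand, apply Theorem~\ref{thm:tail}(b) with $R=\lfloor B^2/\sigma^2\rfloor$ and $c_r=\sigma/(C_0\sqrt r)$. Then $x_r\le2\sigma\sqrt r/C_0$. If the universal constant $C_0\ge2$ is large enough, the centered loss is $\sigma$-subgaussian by \eqref{eq:tail}, and it is bounded by $B$. As $1+H\le18\kappa$,
\[
 \E\,\gen(W,S)\ge\frac{\sigma}{C_0n}\sqrt{\frac{(1+H)\kappa}{18}}.
\]
Finally, $\kappa=\sum_{r\le R}1/r$ is at least a constant times $\log(2+B/\sigma)$.
\end{proof}

\section{Conclusion}
We close with one further consequence and two limitations.

\paragraph{High-probability bounds.}
The improvement carries over to bounds of the kind proved by \citet{LN23}. Let $\ell\in[0,1]$ and $\eta>0$, and let $\mathcal Q$ be a nonempty countable set of distributions on which $h$ is finite. Put $\Phi=\sup_{Q\in\mathcal Q}\{\ip Q{\gen(\cdot,S)}-h(Q)/\eta\}$. Applying \eqref{eq:main} to an algorithm that nearly attains this supremum gives $\E\Phi\le\eta\En_n/(2\alpha n)$. By the bounded differences inequality, with probability at least $1-\delta$, all $Q\in\mathcal Q$ satisfy
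\[
 \ip Q{\gen(\cdot,S)}\le\frac{h(Q)}\eta+\frac{\eta\En_n}{2\alpha n}+\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
The same argument applies to $-\gen$.

\paragraph{Particular dependence measures.}
Our optimality statements concern the class of all strongly convex $h$, which is the class in the theorem of \citet{LN22}. A particular $h$ can do better. For example, the relative entropy needs no logarithmic term in Theorem~\ref{thm:sg}. Theorem~\ref{thm:tail}(b) shows that this feature of the relative entropy does not follow from its strong convexity.

\paragraph{Small dependence.}
Theorem~\ref{thm:sg} suggests that $\En_n\le C\sigma^2(1+\log(2+B/\sigma)/n)$. This would remove the additive $1$ from the corresponding bound on $|\E\,\gen(W,S)|$. We have not proved it, because the martingale of Lemma~\ref{lem:pipe} dominates the loss without reproducing it exactly.

\appendix
\section{Omitted proofs}

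\subsection{The proof of Theorem~\ref{thm:main}(c)}\label{app:cov}
We use the following form of the central limit theorem. In finite dimension, normalized sums of centered square-integrable i.i.d.\ vectors can be coupled with their Gaussian limit so that the mean squared distance tends to zero. This holds because weak convergence together with convergence of second moments implies convergence in the Wasserstein-2 distance.

\paragraph{The lower bound.}
Let $D_1+\dots+D_m$ embed $\sum_i\bl(\cdot,Z_i)$. For finitely supported $\nu$, Jensen's inequality and orthogonality give $n\E\ip\nu{\bl(\cdot,Z)}^2\le\sum_k\E\ip\nu{D_k}^2$. Let $Y=\sqrt{m/n}\,D_I$, where $I$ is an independent uniform index. Then $K_Y\succeq\Sigma$, and $\E\norm Y_*^2$ is the cost divided by $n$. Hence $\V(\Sigma)\le\En_n$.

\paragraph{Gaussian functions.}
Let $G=\sum_{i\le d}g_if_i$, where $g$ is a standard Gaussian vector and the $f_i$ are bounded functions of finite dual norm. We show that
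\begin{equation}\label{eq:gauss}
 \En(G)\le\V(K_G).
\end{equation}
Let $K_Y\succeq K_G$ and $\E\norm Y_*^2<\infty$. Suppose first that $Y$ has finitely many values. With independent copies $Y_j$ and independent signs $\varepsilon_j$, the sum $M_m=m^{-1/2}\sum_{j\le m}\varepsilon_jY_j$ has energy at most $\E\norm Y_*^2$. Its Gaussian limit has the law of $G+G'$, where $G'$ is an independent centered Gaussian with covariance $K_Y-K_G$. Couple them so that $\Delta_m=M_m-G-G'$ satisfies $\E\norm{\Delta_m}_*^2\to0$. Since $G=\E[M_m\mid g]-\E[\Delta_m\mid g]$, Lemma~\ref{lem:calc} yields $\En(G)\le\E\norm Y_*^2$.

For general $Y$, the map $\ip\nu Y\mapsto(\ip\nu{f_i})_{i\le d}$, with $\nu$ finitely supported, is a well-defined contraction from a subspace of $L_2$ to $\R^d$. Extend it to a contraction $\zeta\mapsto(\E[\xi_i\zeta])_{i\le d}$ on all of $L_2$, so that $f_i=\E[\xi_iY]$. For a finite $\sigma$-field $\mathcal G$, put $Y'=\E[Y\mid\mathcal G]$ and $f_i'=\E[\xi_iY']$. The contraction property gives $K_{Y'}\succeq\sum_if_i'\otimes f_i'$. By the first case,
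\[
 \En\Bigl(\sum_ig_if_i'\Bigr)\le\E\norm{Y'}_*^2\le\E\norm Y_*^2.
\]
Moreover, $f_i-f_i'=\E[(\xi_i-\E[\xi_i\mid\mathcal G])Y]$. By the Cauchy--Schwarz inequality, a suitable $\mathcal G$ makes all these differences arbitrarily small in dual norm. Lemma~\ref{lem:calc}(i) and (ii) now give \eqref{eq:gauss}.

\paragraph{Losses with finitely many values.}
Suppose that the random function $\bl(\cdot,Z)$ has finitely many values. Couple $X_n=n^{-1/2}\sum_i\bl(\cdot,Z_i)$ with a Gaussian $G$ of covariance $\Sigma$ so that $\E\norm{X_n-G}_*^2\to0$. Lemma~\ref{lem:calc} and \eqref{eq:gauss} give $\sqrt{\En_n}\le\sqrt{\V(\Sigma)}+o(1)$. Together with the lower bound, this proves the limit.

Next, realize the signs in \eqref{eq:sym} as $\varepsilon_i=\sign g_i$, so that
\[
 \sum_i\bl(\cdot,Z_i)=\sqrt{\pi/2}\;\E\Bigl[\sum_ig_i\tilde y_i\Bigm|S\Bigr].
\]
Reveal $\tilde Z$ at time zero. For each of the finitely many values of $(\tilde y_i)_{i\le n}$, run a nearly optimal embedding of $\sum_ig_i\tilde y_i$, which is Gaussian with covariance $2n\widehat\Sigma_n$. By \eqref{eq:gauss}, $n\En_n\le\frac\pi2\cdot2n\,\E\V(\widehat\Sigma_n)$.

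\paragraph{Approximable losses.}
The functional $\V$ is monotone and positively homogeneous. It is also subadditive, as one sees by choosing $\sqrt2\,Y$ or $\sqrt2\,Y'$ with a fair coin. Since $K_{X+X'}\preceq K_X/\lambda+K_{X'}/(1-\lambda)$ for $\lambda\in(0,1)$, both $\sqrt{\V(\Sigma)}$ and $(\E\V(\widehat\Sigma_n))^{1/2}$ are seminorms of the centered loss. So is $\sqrt{\En_n}$. All three are at most $(2\E\norm{\bl(\cdot,Z)}_*^2)^{1/2}$, uniformly in $n$. The inequality and the limit therefore pass from finitely valued losses to approximable ones. \qed

\subsection{The proof of Theorem~\ref{thm:tail}(b)}\label{app:lower}
By scaling we may take $c_1=1$. It suffices to treat $n=1$: running the same algorithm on $Z_1$ alone leaves $H$ unchanged and divides the expected generalization error by $n$.

\paragraph{The problem and the algorithm.}
Let $\mu$ be uniform on $\Zw=\{\pm1,\dots,\pm2^R\}$ and let $d=2^{R+1}$. For $1\le r\le R$, the set $A_r=\{1,\dots,2^{R+1-r}\}$ has measure $2^{-r}$. Let $\Ww$ consist of the permutations of $\Zw$, with uniform distribution $U$. Define
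\[
 \xi=\sum_{r\le R}c_r(\one_{A_r}-\one_{-A_r}),\qquad\ell(w,z)=x_R+\xi(w(z)).
\]
Then $\bl(w,z)=\xi(w(z))$ is bounded by $x_R$. For $r<R$, the inequality $|\xi|>x_r$ can hold only on $A_{r+1}\cup(-A_{r+1})$, so \eqref{eq:tail} is satisfied.

Put $\lambda_r=c_r-c_{r+1}$ for $r<R$ and $\lambda_R=c_R$. These weights are nonnegative and sum to one. Let $\phi_r=2^r\one_{A_r}$, and let $Q_z$ have density $\sum_r\lambda_r\phi_r(w(z))$ with respect to $U$. Since $\xi\ge x_r$ on $A_r$,
\[
 \E\,\gen(W,S)\ge\sum_{r\le R}\lambda_rx_r=\sum_{r\le R}c_r^2=\kappa.
\]

\paragraph{The dependence measure.}
For any $b\in\R^{\Zw}$ and $w\sim U$,
\begin{equation}\label{eq:perm}
 \E\Bigl|\sum_zb_z\bigl(\phi_r(w(z))-1\bigr)\Bigr|\le\min\{2\norm b_1,\ 2^{r/2}\norm b_2\}.
\end{equation}
The first bound is the triangle inequality. For the second, the variables $\phi_r(w(z))$ have variance $2^r-1$ and pairwise correlation $-1/(d-1)$. The variance of the sum is thus at most $\frac d{d-1}(2^r-1)\norm b_2^2\le2^r\norm b_2^2$.

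Let $\Lambda(t)=\sum_{r\le R}\lambda_r\one\{t>4^{-r}\}$. This function equals $c_r$ on $(4^{-r},4^{1-r}]$ and vanishes on $[0,4^{-R}]$. Define $\theta$ on $[0,1]$ by
\[
 \theta(0)=\theta'(0)=0,\qquad\theta''(t)=5\bigl(\Lambda(t)^2/t+t^{-1/2}\bigr)\quad\text{a.e.},
\]
with $\theta'$ absolutely continuous. Since $\kappa\ge1$, we have $0\le\theta\le\theta(1)\le5(\kappa\log4+2)\le17\kappa$.

Let $p$ be a distribution on $\Zw$, and let $a\in\R^\Zw$ sum to zero and vanish outside the support of $p$. For each $r$, apply the first bound in \eqref{eq:perm} to the coordinates with $p_z>4^{-r}$. Apply the second to the remaining coordinates, on which $2^r\le p_z^{-1/2}$. Averaging with the weights $\lambda_r$ and using the Cauchy--Schwarz inequality twice gives
\begin{align*}
 \Bigl\lVert\sum_za_zQ_z\Bigr\rVert_{\rm TV}
 &\le2\sum_z|a_z|\Lambda(p_z)+\Bigl(\sum_z\frac{a_z^2}{\sqrt{p_z}}\Bigr)^{1/2}\\
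 &\le2\Bigl(\sum_z\frac{a_z^2\Lambda(p_z)^2}{p_z}\Bigr)^{1/2}+\Bigl(\sum_z\frac{a_z^2}{\sqrt{p_z}}\Bigr)^{1/2}
 \le\Bigl(\sum_za_z^2\,\theta''(p_z)\Bigr)^{1/2}.
\end{align*}
Integrating along segments shows that $\Theta(p)=\sum_z\theta(p_z)-d\,\theta(1/d)$ is $1$-strongly convex with respect to $\norm{Q_p-Q_{p'}}_{\rm TV}$. It is nonnegative by Jensen's inequality, vanishes at $\mu$, and is at most $17\kappa$ at point masses. Lemma~\ref{lem:lift} supplies the required $h$. \qed

\subsection{The proof of Lemma~\ref{lem:pipe}}\label{app:pipe}
For $1\le k\le L$, let $m_k=2^{4^k}$ and $t_k=2^{k+1}$. A \emph{walk} is a sum of $m$ independent uniform signs, each multiplied by $m^{-1/2}$. Let $\gamma_k$ be the expected maximum of $m_k$ independent walks. The expected maximum of $m_k$ independent standard Gaussians is at least a universal constant times $\sqrt{\log m_k}$. By the central limit theorem and uniform integrability, we can fix $m$ so large that
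\[
 \gamma_k\ge c_02^k\qquad\text{for all }k\le L,
\]
where $c_0\in(0,1]$ is universal. A second moment bound also gives $\gamma_k\le\sqrt{m_k}\le m_k-1$.

\paragraph{The filtration.}
For each $i\le n$, take a tree whose root has height $L$ and in which every node of height $k\ge1$ has $m_k$ children. Label all leaves of all trees with independent copies of $T_1$, and reveal the labels at time zero. Each tree has a pointer, which starts at the root.

Time is divided into periods $j=1,\dots,n+L-1$ of $m$ steps each. In period $i+L-k$, the pointer of tree $i$ moves from height $k$ to height $k-1$. For this move, each child of its current node receives a fresh walk, and the pointer goes to the child whose walk is largest. Ties are broken uniformly at random at the end of the period. All walks of a period are revealed in parallel, one step at a time. Notice that the pointers moving in a given period have distinct heights.

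Let $T_i$ be the label of the leaf where pointer $i$ ends, which we call its \emph{final} leaf. The walks are independent of the labels. Hence $T$ has the required law, and given $T$ and the paths of the pointers, the other labels are i.i.d.\ with their original law.

\paragraph{The martingale.}
Fix $w$. In a given period, call a leaf \emph{large} if it lies below a pointer moving from height $k$ and its label $t$ satisfies $|y(w,t)|>t_k$. If there is no large leaf, $M(w)$ stays constant during the period. Otherwise, take the highest moving pointer with a large leaf below it, and select the first such leaf in a fixed order. During the period, $M(w)$ copies the steps of the walk of the child whose subtree contains that leaf.

This choice is determined at the start of the period. So $M$ is a martingale with $m(n+L-1)$ increments bounded by $m^{-1/2}$, and its size is at most $n+L$.

\paragraph{The conditional mean.}
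Let $G_j$ be the change of $M(w)$ in period $j$. Condition first on all labels and all paths. Among the children of a node of height $k$, the winning walk has conditional mean $\gamma_k$. By symmetry, the sum of these $m_k$ walks has conditional mean zero, so each losing walk has conditional mean $-\gamma_k/(m_k-1)\ge-1$. Thus the conditional mean of $G_j$ is always at least $-1$.

Let $I_j$ be the set of heights $k$ for which the pointer moving from height $k$ in period $j$ has a large final leaf. This set is determined by $T$. Say that a \emph{false alarm} occurs if some large leaf is not final. Suppose there is none. If $I_j$ is empty, then $G_j=0$. Otherwise $M(w)$ copies the winning walk at height $\max I_j$. In both cases the conditional mean of $G_j$ is at least $\frac{c_0}2\sum_{k\in I_j}2^k$.

Given $T$ and the paths, a pointer moving from height $k$ causes a false alarm with probability at most
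\[
 m_1\cdots m_k\cdot2e^{-t_k^2}\le2\cdot2^{4^{k+1}/3}e^{-4^{k+1}}\le2^{-k-1}.
\]
These bounds sum to at most $1/2$ in each period. Therefore
\[
 \E[G_j\mid T]\ge\frac{c_0}4\sum_{k\in I_j}2^k-\sum_{k\text{ moving in period }j}2^{-k-1}.
\]
Each pair $(i,k)$ occurs in exactly one period, so summing over $j$ gives
\[
 \E[M(w)\mid T]\ge\frac{c_0}8\sum_{i=1}^n\sum_{k=1}^Lt_k\one\{|y(w,T_i)|>t_k\}-\frac n2.
\]
Finally, every $x\ge0$ satisfies $\min\{x,2^{L+2}\}\le4+\sum_{k\le L}t_k\one\{x>t_k\}$. The lemma follows with $C_1=8/c_0$. \qed

\end{document}
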